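# A Short Proof of the Global Optimality Bound for Deep Neural Actor-Critic Methods in Decentralized Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized actor-critic methods let a network of agents train a joint policy through local communication. Zhang et al. (2025) state a finite-time bound on the global optimality gap of such a method with deep neural critics. Their argument combines gradient domination, consensus, Markov chain mixing and neural temporal-difference theory. A much shorter route, through Ekeland's variational principle, follows from Naskar et al. (2026). We give a proof that needs none of these tools. It is one chain of three inequalities, applied at an initialization where the critic's output is nonpositive. It uses three of the seven original assumptions, keeps two of the seven error terms, and gives the bound with probability one. It also shows that these two terms are already as large as the optimal return. The theorem therefore holds for every policy and does not certify that the algorithm learns.

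## 1. Introduction

**1) Background and Motivations:** In cooperative multi-agent reinforcement learning (MARL), agents with private rewards try to maximize their average return without a central server. Most finite-time analyses in this setting assume linear critics. Zhang, Oh, Hairi, Luo, Velasquez and Liu (2025), cited below as [Z], consider deep neural network (DNN) critics. Their main result, Theorem 5.10, bounds the optimality gap after $T$ rounds by $\mathcal O(1/T)$ plus six error terms.

We know of two earlier routes to this bound. The original one follows the actor's iterates and estimates the error of each update. The second applies a recent theorem on Fisher-non-degenerate policies (Naskar et al., 2026). Both rely on an inequality between the optimality gap and the policy gradient. This suggests the following question.

> **(Q)**: Can the bound of [Z] be proved directly from the definitions, with no policy gradient at all?

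**2) Technical Challenges:** There are two obstacles to a direct proof.

1. Following the iterates requires control of nonlinear temporal-difference (TD) learning, gossip and Markovian noise together. It also requires the actor's direction to estimate the policy gradient, which is problematic here (Remark 3).
2. The known way to avoid the iterates needs the performance difference lemma, inversion of the Fisher matrix, and a variational principle.

**3) Our Contributions:** We bound the return itself. By assumption, a network near the initial critic approximates the true Q-function. The initial critic's output is nonpositive at least half of the time, while the true Q-function does not depend on the initialization. This gives the following results.

- Every policy has return between $0$ and $\epsilon_{\rm critic}+L_WB\sqrt D$ (Theorem 1). Here $\epsilon_{\rm critic}$, $L_W$, $B$ and $D$ are the critic's approximation error, Lipschitz constant, projection radius and depth.
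- The main theorem of [Z] follows for the unmodified algorithm and the whole stated parameter range (Corollary 2). Five error terms, a factor $\sqrt N$ and the failure probability are removed.
- If the assumptions of [Z] are instead read as statements about one realized initialization, an equally short scaling argument gives the theorem (Proposition 3).

The proofs invoke no lemma of [Z] and no outside theorem.

## 2. Related Work

Two lines of work are relevant: global guarantees for policy optimization, and neural critics near initialization.

**1) Global Guarantees for Policy Optimization:** Building on Agarwal et al. (2021), Ding et al. (2022) derived a gradient domination inequality for Fisher-non-degenerate policies. Fatkhullin et al. (2023) combined it with normalized updates, Gaur et al. (2024) added a neural critic, and [Z] adapted that scheme to MARL. Wang et al. (2026) analyze a different, localized algorithm.

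The closest work is Naskar et al. (2026, Corollary 3.6). Assume bounded rewards and scores and a differentiable return. Assume also, uniformly over all parameters, a positive definite Fisher matrix and a transferred compatible approximation error of at most $\epsilon_{\rm bias}$. They show that every policy in the class is then within $\sqrt{\epsilon_{\rm bias}}/(1-\gamma)$ of optimal. Applied to the joint policy, this implies the theorem of [Z], and it is the simplest earlier proof we know.

The observation that an error floor can cover every policy is thus theirs. They obtain it from the actor's assumptions, by applying gradient domination at points supplied by Ekeland's principle. We obtain a different floor from the critic's assumptions, without differentiating the return or using the dynamics.

**2) Neural Critics Near Initialization:** The projected critic and its stationary point come from Cai et al. (2019). Tian et al. (2023) point out that a shrinking projection radius holds the network near its initial condition. Cayci et al. (2021) note that, without a symmetric initialization, the initial output acts as noise and adds approximation error. The Lipschitz estimate across the projection ball appears in [Z], where it compares two critic parameters. We use it to compare the stationary point with the initialization, and combine it with the sign symmetry of the output layer.

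## 3. Problem Formulation and Preliminaries

### 3.1 Problem Formulation

**1) System Model:** There are $N$ agents, a common state $s$, a joint action $a=(a^1,\dots,a^N)$, and a product policy $\pi_\theta=\prod_i\pi^i_{\theta^i}$. Agent $i$ receives rewards $r^i_t$, and $\bar r_t=\frac1N\sum_i r^i_t$. The discount factor is $\gamma\in(0,1)$. The transition kernel is arbitrary, so the restart kernel of [Z] is included.

**2) Problem Statement:** The return and the Q-function are

$$
J(\theta)=\mathbb E_{\pi_\theta}\Big[\sum_{t\ge0}\gamma^t\bar r_{t+1}\Big],\qquad
Q_\theta(s,a)=\mathbb E_{\pi_\theta}\Big[\sum_{t\ge0}\gamma^t\bar r_{t+1}\,\Big|\,s_0=s,\ a_0=a\Big].
$$

In particular, $J(\theta)$ is an average of values of $Q_\theta$. We write $\theta^*$ for a maximizer of $J$.

### 3.2 Preliminaries

**1) Deep Neural Networks:** Each pair $(s,a)$ is identified with a unit vector $x\in\mathbb R^d$. The critic has width $m$ and depth $D$:

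$$
x^{(0)}=Hx,\qquad x^{(h)}=\tfrac1{\sqrt m}\,\mathsf{ReLU}\big(W^{(h)}x^{(h-1)}\big)\ \ (1\le h\le D),\qquad \hat Q(x;W)=b^\top x^{(D)}.
$$

The *initialization* $(H,W(0),b)$ has independent entries, with law $\mathcal N(0,2)$ for $H$ and $W(0)$ and law $\mathcal N(0,1)$ for $b$. Only $W=(W^{(1)},\dots,W^{(D)})$ is trained. Its norm is given by $\|W\|_2^2=\sum_h\|W^{(h)}\|_{\rm F}^2$.

**2) The Target of Policy Evaluation:** The weights are confined to

$$
\mathcal B(B)=\big\{W:\ \|W^{(h)}-W^{(h)}(0)\|_{\rm F}\le B\ \text{ for }1\le h\le D\big\}.
$$

For each policy $\theta$, the *stationary point* $W^*_\theta\in\mathcal B(B)$ is a fixed point of the projected mean TD update for the network linearized at $W(0)$ (Cai et al., 2019; [Z, Fact C.3]). We use only that it belongs to $\mathcal B(B)$, which gives

$$
\|W^*_\theta-W(0)\|_2\le B\sqrt D. \tag{3.1}
$$

## 4. The DNN-Based Actor-Critic Method for Decentralized MARL

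Algorithm 1 of [Z] alternates two components for $T$ rounds and outputs $\theta_T$.

**1) The Critic Component:** Starting at $W(0)$, each agent takes $K$ TD steps of size $\beta$ with its own rewards, projecting onto $\mathcal B(B)$. It averages its iterates. The agents then run $t_{\rm gossip}$ rounds of gossip, with nonzero weights at least $\eta$, to obtain $W^i_t$.

**2) The Actor Component:** Along $M$ further transitions, agent $i$ computes

$$
\delta^i_l=\hat Q(x_l;W^i_t)-r^i_{l+1}-\gamma\hat Q(x_{l+1};W^i_t).
$$

Gossip turns these values into $\tilde\delta^i_l$. The agent then updates

$$
d^i_t=\frac1M\sum_{l=0}^{M-1}\tilde\delta^i_l\,\nabla_{\theta^i}\log\pi^i_{\theta^i_t}(a^i_l\mid s_l),\qquad
\theta^i_{t+1}=\theta^i_t+\alpha_t\frac{d^i_t}{\|d^i_t\|}.
$$

Our results hold under any convention for the first step size and for the case $d^i_t=0$.

## 5. Theoretical Convergence Analysis

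We first list the three assumptions that we retain. The results and remarks follow, and the proofs are in Appendices B and C.

**Assumption 1** (Bounded Reward; [Z, Assumption 5.3]). All rewards satisfy $0\le r^i_t\le r_{\max}$.

**Assumption 2** (Lipschitz Critic; part of [Z, Assumption 5.8]). There is a constant $L_W$ such that, for all $x$ and all $W,W'\in\mathcal B(B)$,

$$
|\hat Q(x;W)-\hat Q(x;W')|\le L_W\|W-W'\|_2 .
$$

**Assumption 3** (Universal Approximation; [Z, Assumption 5.9]). There is a constant $\epsilon_{\rm critic}$ such that, for all $\theta$ and $x$,

$$
|\hat Q(x;W^*_\theta)-Q_\theta(x)|\le\epsilon_{\rm critic}.
$$

In [Z], the Lipschitz inequality is imposed on all $W,W'$, and $L_W$ is absorbed into the $\mathcal O$-notation. Both critic assumptions are standing hypotheses there, with fixed constants and no exceptional set of initializations. We need them only on more than half of the initializations.

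**Theorem 1.** *Suppose that Assumption 1 holds, and that Assumptions 2 and 3 hold together on a set of initializations of probability greater than $1/2$. Then every $\theta$ satisfies*

$$
0\le J(\theta)\le\epsilon_{\rm critic}+L_WB\sqrt D .
$$

The main theorem of [Z] is a direct consequence.

**Corollary 2** ([Z, Theorem 5.10]). *Under the assumptions of [Z], take $\alpha_t=7/(2\sqrt\mu\,t)$, $\beta=1/\sqrt K$, $m=\Omega(d^3D^{-11/2})$, $B=\Theta(m^{1/32}D^{-6})$ and $K=\Omega(D^4)$. Then, with probability at least $1-\exp(-\Omega(\log^2m))$,*

$$
\begin{aligned}
\mathbb E\big[J(\theta^*)-J(\theta_T)\big]\le{}&
\underbrace{\mathcal O(T^{-1})}_{(1)}
+\underbrace{\mathcal O(\sqrt{\epsilon_{\rm bias}})}_{(2)}
+\underbrace{\mathcal O(\epsilon_{\rm critic})}_{(3)}
+\underbrace{\mathcal O(N^{\frac12}M^{-\frac12})}_{(4)}\\
&+\underbrace{\widetilde{\mathcal O}\big(N^{\frac32}m^{\frac1{32}}D^{-\frac{11}2}(1-\eta^{N-1})^{t_{\rm gossip}}\big)}_{(5)}
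+\underbrace{\widetilde{\mathcal O}\big(N^{\frac12}m^{\frac1{32}}D^{-\frac{11}2}\big)}_{(6)}\\
&+\underbrace{\widetilde{\mathcal O}\big(N^{\frac12}m^{\frac1{32}}D^{-\frac72}K^{-\frac14}\big)+\widetilde{\mathcal O}\big(N^{\frac12}m^{-\frac1{24}}D^{-4}\big)}_{(7)}.
\end{aligned}
$$

*More strongly, every run of the algorithm satisfies*

$$
J(\theta^*)-J(\theta_T)\le\epsilon_{\rm critic}+\mathcal O\big(m^{\frac1{32}}D^{-\frac{11}2}\big). \tag{5.1}
$$

Here $\mu$ and $\epsilon_{\rm bias}$ are positive constants from the actor assumptions of [Z]. They play no part in our proof.

One could also read the critic assumptions of [Z] as concerning only the initialization that was drawn, with constants that depend on it. The next statement covers that reading.

**Proposition 3** (A Single Initialization). *Fix one initialization. Suppose Assumptions 1–3 hold for it, with the Lipschitz inequality valid for all $W,W'$ as stated in [Z]. Then every $\theta$ satisfies*

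$$
J(\theta^*)-J(\theta)\le\epsilon_{\rm critic}+\frac{r_{\max}}{1-\gamma}\,\mathbb I\{D=1\}.
$$

*In particular, (5.1) holds, and so does the seven-term bound.*

**Remark 1** (What the bound says). Terms (3) and (6) already dominate $J(\theta^*)$. The bound of [Z] is therefore true, but it is equally true of the initial policy, and it does not establish improvement at rate $1/T$. Theorem 1 holds for every radius $B$, so retuning $B$ does not help. An informative analysis must avoid paying the full variation $L_WB\sqrt D$ across the projection ball.

**Remark 2** (The hypotheses of Theorem 1 can be met). For each initialization, $\hat Q$ is bounded and Lipschitz on $\mathcal B(B)$, uniformly over unit inputs. Hence some constant $C$ bounds both $|\hat Q|$ and its Lipschitz constant there with probability greater than $1/2$. For any environment and policy class satisfying Assumption 1, we may then take $L_W=C$ and $\epsilon_{\rm critic}=C+r_{\max}/(1-\gamma)$.

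In contrast, the unrestricted Lipschitz condition of [Z] forces the critic to vanish when $D\ge2$. Proposition 3 rests on this degeneracy. Theorem 1 does not, because Assumption 2 is restricted to the ball.

**Remark 3** (The actor's direction). Suppose the critic is exact. By the Bellman equation, the agent-averaged TD error

$$
Q_\theta(x_l)-\bar r_{l+1}-\gamma Q_\theta(x_{l+1})
$$

has conditional mean zero given $x_l=(s_l,a_l)$. Step 2(c) of the proof in [Z] treats this conditional mean as the advantage function, which is generally nonzero. Our proof does not depend on that step.

## 6. Conclusion

We proved the global optimality bound of [Z] from nonnegative rewards, the two critic assumptions, and the sign symmetry of the output layer. The argument gives a smaller bound that holds for every policy. It also complements Naskar et al. (2026): replacing the actor assumptions that they identify would not by itself make this bound informative, because the critic terms alone cover the whole range of the return.

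## References

- A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22(98).
- Q. Cai, Z. Yang, J. D. Lee and Z. Wang (2019). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
- S. Cayci, S. Satpathi, N. He and R. Srikant (2021). Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391.
- Y. Ding, J. Zhang and J. Lavaei (2022). On the global optimum convergence of momentum-based policy gradient. *AISTATS*. arXiv:2110.10116.
- I. Fatkhullin, A. Barakat, A. Kireeva and N. He (2023). Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. *ICML*. arXiv:2302.01734.
- M. Gaur, A. S. Bedi, D. Wang and V. Aggarwal (2024). Closing the gap: Achieving global convergence (last iterate) of actor-critic under Markovian sampling with neural network parametrization. *ICML*. arXiv:2405.01843.
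- A. Naskar, N. Saxena, S. Ganesh, W. U. Mondal and V. Aggarwal (2026). Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297.
- H. Tian, I. Ch. Paschalidis and A. Olshevsky (2023). On the performance of temporal difference learning with neural networks. *ICLR*. arXiv:2312.05397.
- W. Wang, Z. Zhang, J. Huang and J. Liu (2026). Localized deep neural actor-critic for decentralized multi-agent reinforcement learning: Finite-time global convergence guarantees. arXiv:2612.33575.
- [Z] Z. Zhang, M. S. Oh, F. Hairi, Z. Luo, A. Velasquez and J. Liu (2025). Finite-time global optimality convergence in deep neural actor-critic methods for decentralized multi-agent reinforcement learning. *ICML*. arXiv:2505.18433.

## Appendix

### A. Comparison of Different Proofs

| Proof | Assumptions of [Z] used | Tools | Terms needed |
|---|---|---|---|
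| [Z] | All seven | Gradient domination, ascent recursion, gossip contraction, mixing, neural TD convergence | (1)–(7) |
| Via Naskar et al. (2026) | 5.2, 5.3, 5.5, 5.6 | Performance difference lemma, gradient domination, Ekeland's principle | (2) |
| This paper | 5.3, 5.8, 5.9 | Sign symmetry of $b$, triangle inequality | (3), (6) |

### B. Proof of Theorem 1 and Corollary 2

**Step 1: Choose an initialization.** Fix $\theta$ and $x$. Replacing $b$ by $-b$ preserves the law of the initialization and reverses the sign of $\hat Q(x;W(0))=b^\top x^{(D)}$. Hence $\hat Q(x;W(0))\le0$ with probability at least $1/2$. Assumptions 2 and 3 hold with probability greater than $1/2$, so some initialization satisfies both of them and has $\hat Q(x;W(0))\le 0$.

**Step 2: Bound the return.** At that initialization, Assumption 3, followed by Assumption 2 and (3.1), gives

$$
Q_\theta(x)\ \le\ \epsilon_{\rm critic}+\hat Q(x;W^*_\theta)\ \le\ \epsilon_{\rm critic}+L_WB\sqrt D+\hat Q(x;W(0))\ \le\ \epsilon_{\rm critic}+L_WB\sqrt D .
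$$

Neither end of this chain depends on the initialization, and $\theta$ and $x$ were arbitrary. Also, $Q_\theta\ge0$ by Assumption 1. Since $J(\theta)$ is an average of values of $Q_\theta$, Theorem 1 follows.

**Step 3: Substitute the radius.** Apply the upper bound at $\theta^*$ and the lower bound at $\theta_T$. With $B=\Theta(m^{1/32}D^{-6})$, every run satisfies

$$
J(\theta^*)-J(\theta_T)\le\epsilon_{\rm critic}+L_WB\sqrt D=\epsilon_{\rm critic}+\mathcal O\big(m^{\frac1{32}}D^{-\frac{11}2}\big).
$$

This is (5.1). Since $N\ge1$, its right side is bounded by terms (3) and (6), and the other five terms are nonnegative. Taking expectations proves Corollary 2, with probability one. ∎

### C. Proof of Proposition 3

If $D=1$, the inequality follows from $0\le J\le r_{\max}/(1-\gamma)$.

Let $D\ge2$. Positive homogeneity of ReLU gives $\hat Q(x;cW)=c^D\hat Q(x;W)$ for $c\ge0$. The Lipschitz inequality between $cW$ and $0$ therefore reads

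$$
c^D\,|\hat Q(x;W)|\le c\,L_W\|W\|_2 .
$$

Dividing by $c^D$ and letting $c\to\infty$ shows that $\hat Q(x;W)=0$ for all $x$ and $W$. Assumptions 1 and 3 now give $0\le Q_\theta\le\epsilon_{\rm critic}$. Hence $0\le J(\theta)\le\epsilon_{\rm critic}$ for every $\theta$, which proves the inequality.

Finally, $\mathbb I\{D=1\}\le m^{1/32}D^{-11/2}$ for all $m,D\ge1$. So (5.1) holds with implied constant $r_{\max}/(1-\gamma)$, and the seven-term bound follows as in Step 3 of Appendix B. ∎
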